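# Social Information Sharing When the Platform Sees Only the Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the routing game of Li and Duan, users of $m$ preference types collect point-of-interest (PoI) information on $k$ parallel paths and share it. A platform steers them through information restrictions and side payments. The known constant guarantees on the price of anarchy (PoA) take the population's preferences as input. We ask what can be guaranteed without that input. A *blind* mechanism offers all users the same terms, collects no reports, and adapts only to the observed flow. For negligible travel costs, and in the worst case over concave utilities, we prove three results. First, the existing instruments cannot exceed a PoA of $2/k$, even for one type. Second, if the platform may restrict each path's PoIs separately, the best PoA is $\Theta(\log k/k)$ when $m\ge k^2$. A continuous mechanism attains this order by reading preferences from its own tolls. Third, the best PoA is $\Theta(1/\sqrt m)$ when $k\ge 32m^2$, where our matching mechanism is discontinuous. With no bound on the number of types, we also find the optimal order for each individual utility $U$ of non-increasing elasticity, namely $U(1/k)/U(1/\log_2k)$.

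**Index Terms**—Social information sharing, routing game, prior-free mechanism, price of anarchy.

## I. Introduction

A crowdsourced map is useful only if its contributors visit the places that its readers care about. No single traveler noticeably changes the shared data, so nobody has a reason to choose a route for its informational value. The platform must supply that reason, and it must first decide which routes deserve the traffic.

Li and Duan [1] model this situation as a non-atomic game on $k$ parallel paths, in which each user weights the PoIs of the paths in her own way. They propose adaptive information restriction (AIR) and adaptive side payments (ASP), with stated PoA guarantees of $1/4$ and $1/2$, and they emphasize that preferences stay private. Neither mechanism needs to know which user has which type. Both, however, begin by sorting the paths by the population's average weights.

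Could the platform learn those weights from the traffic? AIR and ASP already adapt to the flow, and a user's reaction to a restriction says something about what she values. The difficulty is that a route now has two jobs. It is the user's only message to the platform, and it is also her contribution to the public good.

Earlier work on routing incentives does not face this conflict. Li, Courcoubetis and Duan [2] introduced content restriction and side payments for information sharing, with a planner who knows the distribution of valuations. Sandholm [3] implements efficient traffic by flow-dependent prices without knowing demand. Ferguson, Brown and Marden [4] study tolls under limited knowledge of price sensitivities. In these congestion models the externality is a function of the traffic alone. Here its value is the users' private information.

The closest results concern voting with short ballots. Mandal, Procaccia, Shah and Woodruff [5] and Mandal, Shah and Woodruff [6] consider unit-sum utilities over $k$ alternatives. With a ballot format fixed in advance, a $D$-approximation of welfare needs $\Omega(k/D)$ bits per voter, and this is tight up to logarithmic factors. At $\log_2k$ bits, that is the voting analogue of our impossibility bound for linear $U$. Their hard instances, like ours, spread each user's weight over a small set. In our setting the meaning of a choice changes with the flow, users choose selfishly, and no separate rule converts ballots into an outcome. We also treat concave utilities and a bounded number of types.

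We measure a mechanism by its PoA, the worst ratio of equilibrium welfare to optimal welfare. Table I collects our results.

**Table I.** Best PoA of blind mechanisms, for negligible costs and in the worst case over concave $U$.

| Instruments | Types | Best PoA | Location |
|---|---|---|---|
| Payments only | any $m$ | $1/k$ | Prop. III.1 |
| One access fraction per route, and payments | any $m$ | in $[1/k,\,2/k]$ | Prop. III.1 |
| Selective restriction and payments | $m=1$ | $1$ (supremum) | Prop. V.1 |
| Selective restriction and payments | $k\ge32m^2$ | $\Theta(1/\sqrt m)$ | Thms. III.4, V.2 |
| Selective restriction and payments | $m\ge k^2$ | $\Theta(\log k/k)$ | Prop. III.3, Thm. IV.3 |

Two separate obstacles produce these rates. A choice among $k$ paths carries only $\log_2k$ bits, which limits the gain over uniform routing to a factor $O(\log k)$. Moreover, users who share a path cannot be told apart, so the platform loses information whenever it sends many of them to a valuable path. This second obstacle gives the rate $1/\sqrt m$, however many paths there are.

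Section II sets up the model, and Section III proves the impossibility results. Sections IV and V give the matching mechanisms for many types and for few types. Section VI concludes.

## II. The Model and Preliminaries

We use the game of [1]. A unit mass of users chooses among paths $P_1,\dots,P_k$, where $k\ge2$. This produces a flow $x$ in the probability simplex $\Delta_k$. Path $P_\ell$ yields $U(x_\ell)$ PoIs, where $U$ is continuous, concave and non-decreasing, with $U(0)=0<U(1)$. We often use two consequences of concavity:

$$U(\lambda t)\ge\lambda U(t)\quad(0\le\lambda\le1),\qquad \frac1n\sum_{b=1}^nU(y_b)\le U(1/n)\quad\Big(\sum_by_b\le1\Big).\tag{1}$$

A user's *type* is a weight vector $w\in\Delta_k$. Her value for full access is

$$V(w,x)=\sum_\ell w_\ell U(x_\ell).$$

A *population* is a finitely supported distribution of types. If its mean is $\bar w$, the optimal welfare is $SW^*=\max_xV(\bar w,x)\ge U(1/k)$. We write $e_\ell$ for a standard basis vector and $t^+=\max\{t,0\}$.

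Travel costs are assumed in [1] to satisfy $c_j/U(1)\to0$. We work in this limit and set them to zero; see Remark II.3.

**Definition II.1 (Blind mechanism).** For each flow $x$, a blind mechanism specifies fractions $\gamma_{j\ell}(x)\in[0,1]$ and payments $\tau_j(x)$ with $\sum_jx_j\tau_j(x)=0$. A user of type $w$ on $P_j$ receives

$$\Theta(w,j,x)=\sum_\ell\gamma_{j\ell}(x)\,w_\ell U(x_\ell)-\tau_j(x).$$

The mechanism may depend on $k$, $m$ and $U$, but not on the population. It need not be continuous. It is *scalar* if $\gamma_{j\ell}$ does not depend on $\ell$.

Scalar mechanisms combine the instruments of AIR and ASP. General blind mechanisms can also choose which paths' PoIs to withhold.

**Definition II.2 (Equilibrium and PoA).** An equilibrium is an assignment of users to paths, with flow $x$, in which every user maximizes $\Theta(w,\cdot,x)$. Its welfare $SW$ is the average payoff, so $SW\le V(\bar w,x)$. A mechanism for $m$ types must have an equilibrium for every population with at most $m$ types. Its PoA is the infimum of $SW/SW^*$ over those populations and all their equilibria. We write $PoA^*(k,m)$ for the supremum over blind mechanisms, for a given $U$. The case $m=\infty$ allows any finite number of types.

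Budget balance (BB) is part of Definition II.1. Incentive compatibility (IC) holds in the sense that users report nothing and best-respond with their true weights. Our mechanisms are also individually rational (IR): equilibrium payoffs are non-negative. The impossibility results do not assume IR.

**Remark II.3.** Replacing $\tau_j$ by $\tau_j+c_j-\sum_ix_ic_i$ maps the mechanisms of the game with costs bijectively to those of the cost-free game, and it preserves equilibria. Welfare changes by at most $\max_jc_j$. For fixed $k$, the best PoA with costs therefore converges to $PoA^*$ as $c_j/U(1)\to0$.

If $\bar w$ is known, the problem is easy. Take an optimal flow $x^*$, charge $(x_j-x_j^*)^+$ on $P_j$, and refund the revenue equally. Then $x^*$ is the only equilibrium flow. All the loss in Table I is thus caused by not knowing $\bar w$.

We describe our mechanisms through *scores*, which the next lemma implements at an arbitrarily small cost.

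**Lemma II.4.** Give $P_j$ the score $\langle a_j(x),w\rangle-\pi_j(x)$, where $a_j(x)\in[0,L]^k$ and $\pi_j(x)\in[0,L']$. For each $\delta>0$ there is a blind mechanism with the following properties.

1. Users rank paths by $\langle\tilde a_j,w\rangle-\pi_j$, where $\tilde a_{j\ell}=\max\{a_{j\ell},\,L-U(x_\ell)/\delta\}\in[0,L]$. If $\delta L\le\min_\ell U(x_\ell)$, then $\tilde a=a$, and we call the scores *exact*.
2. Every payoff is at least $V(w,x)-\delta(L+L')$.
3. If $a$ and $\pi$ are continuous, so are the payoffs, and every population has an equilibrium.

*Proof.* From a user on $P_j$, withhold $\min\{\delta(L-a_{j\ell}),U(x_\ell)\}=\delta(L-\tilde a_{j\ell})$ of the PoIs of $P_\ell$. Charge her $\delta(\pi_j-\sum_ix_i\pi_i)$. Parts 1 and 2 follow from $\sum_\ell w_\ell=1$. Part 3 is the standard existence theorem for non-atomic games with finitely many actions and continuous payoffs [7]. ∎

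## III. Limits of Blind Mechanisms

The proofs in this section start from one equilibrium and then change the users' types without changing the flow. The mechanism offers the same terms as before. As long as every user is still on a best path for her type, the new assignment is an equilibrium. This treats an equilibrium as a certificate of efficiency, a viewpoint familiar from [8].

### A. Warm-up: Scalar Mechanisms

**Proposition III.1.** For every $m\ge1$, a scalar blind mechanism has PoA at most $U(1/k)/U(1/2)$. With payments alone, the best PoA is exactly $U(1/k)/U(1)$.

*Proof.* Let all users have type $w=(1/k,\dots,1/k)$, and let $x$ be an equilibrium flow. By (1), $v=V(w,x)\le U(1/k)$. Choose distinct paths $i,j$ with $U(x_i)\le v\le U(x_j)$. Some type $w'$ supported on $\{i,j\}$ has $V(w',x)=v$.

Under a scalar mechanism, $w$ and $w'$ have equal payoffs on every path at $x$. So $x$ is also an equilibrium flow when everyone has type $w'$. That population has $SW\le v$ and $SW^*\ge U(1/2)$.

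With payments alone, all types rank the paths alike. We may then take $w'=e_i$, for which $SW^*=U(1)$. Conversely, the payments $\tau_j=x_j-\sum_ix_i^2$ force the uniform flow, whose welfare is $U(1/k)$. ∎

For linear $U$, a blind version of AIR, ASP or their combination therefore cannot guarantee $1/2$ once $k\ge5$, or $1/4$ once $k\ge9$.

### B. Generalization: Arbitrary Blind Mechanisms

We use Marton's inequality [9]. Let $\lambda$ be a product distribution on $[k]^r$ and $\lambda'$ any distribution on $[k]^r$. Then there is a coupling of $S\sim\lambda'$ and $S'\sim\lambda$ with

$$\mathbb E\,\mathrm{dist}(S,S')\le\sqrt{r\,\mathrm{KL}(\lambda'\|\lambda)/2}.\tag{2}$$

Here $\mathrm{dist}$ is the Hamming distance and $\mathrm{KL}$ is relative entropy in nats.

**Theorem III.2.** For every $U$, with $r=\lceil2\ln k\rceil$,

$$PoA^*(k,\infty)\le\frac{2\,U(1/k)}{U(1/r)}.$$

*Proof.* For $s\in[k]^r$ let $w^s=\frac1r\sum_te_{s_t}$. Consider the population in which a user's label $S$ has the uniform law $\lambda$ on $[k]^r$ and her type is $w^S$. Fix an equilibrium with flow $x$. Let $J$ be the user's path, and let $\lambda_j$ be the law of $S$ given $J=j$. Then

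$$\sum_jx_j\,\mathrm{KL}(\lambda_j\|\lambda)=I(S;J)\le\ln k.$$

Given $J=j$, couple $S$ with $S'\sim\lambda$ as in (2). The law of $S'$ does not depend on $j$, so $S'$ is independent of $J$. By Jensen's inequality,

$$\mathbb E\,\mathrm{dist}(S,S')\le\sqrt{r\ln k/2}\le r/2.$$

For each $s'$, the law of $(w^S,J)$ given $S'=s'$ describes a new population and an assignment of it to paths. By independence its flow is $x$. Every pair of a type and a path in it occurred in the original equilibrium. Hence it is an equilibrium.

Average over $s'$. The mean welfare of these equilibria is at most

$$\mathbb E\,V(w^S,x)=\frac1k\sum_\ell U(x_\ell)\le U(1/k).$$

The population indexed by $s'$ could instead use the flow $w^{s'}$, for which

$$V(w^s,w^{s'})\ge\big(1-\mathrm{dist}(s,s')/r\big)\,U(1/r).$$

So the mean optimal welfare is at least $U(1/r)/2$. Some $s'$ therefore has a ratio at most $2U(1/k)/U(1/r)$. ∎

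For linear utility, polynomially many types already force this order.

**Proposition III.3.** If $U(t)=t$ and $m\ge k^2$, then $PoA^*(k,m)\le48r/k$, where $r=\lceil2\log_2k\rceil+5$.

*Proof.* Draw $k^2$ independent uniform sequences $s\in[k]^r$, and give each type $w^s$ mass $k^{-2}$. We want two properties:

- Any $t=\lceil k/4\rceil$ of the sequences together contain more than $k/2$ distinct indices.
- Every $\bar w_\ell$ is at most $2/k$.

By a union bound, the first fails with probability at most $2^k(k^22^{-r})^t\le2^{-k/4}$. By the Chernoff bound, the second fails with probability at most $ke^{-kr/3}$. These sum to less than one, so we can fix a population with both.

Take an equilibrium with flow $x$. Call a user *poor* if $\langle w,x\rangle\le4/k$. Since $\langle\bar w,x\rangle\le2/k$, poor users have mass at least $1/2$. The paths that each carry poor mass at least $1/(4k)$ therefore carry total flow at least $1/4$.

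On each such path, the poor users come from at least $t$ sequences, so together they value more than $k/2$ indices. By averaging, there are an index $\ell$ and a set of paths of total flow at least $1/8$, each carrying a poor type with $w_\ell\ge1/r$.

On each of these paths, give that type to all users. The result is an equilibrium with at most $k^2$ types. It has $SW\le2/k+4/k$ and $SW^*\ge1/(8r)$. ∎

The next bound captures the loss of information on a crowded path.

**Theorem III.4.** For every $U$, every $m<k$ and every $\alpha\in(0,1)$,

$$PoA^*(k,m)\le\frac{U(\alpha)+U(1/m)/\alpha}{(1-\alpha)U(1)}.$$

For linear $U$ and $2\le m<k$, this gives $PoA^*(k,m)\le2/(\sqrt m-1)$.

*Proof.* Take the types $\alpha e_k+(1-\alpha)e_i$ for $i\in[m]$, in equal proportions. At an equilibrium flow $x$, (1) gives

$$V(\bar w,x)\le B:=\alpha U(x_k)+U(1/m).$$

**Case 1** ($x_k\le\alpha$). Here $SW^*\ge\alpha U(1)$ and $B/\alpha\le U(\alpha)+U(1/m)/\alpha$.

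**Case 2** ($x_k>\alpha$). Pick a random user on $P_k$ and give her type to everyone on $P_k$. The assignment remains an equilibrium, and the expectation of $\bar w$ is unchanged. Some outcome therefore has $SW\le B$. Every outcome has $SW^*\ge(1-\alpha)x_kU(1)$. Since $U(x_k)/x_k\le U(\alpha)/\alpha$, we have $B/x_k\le U(\alpha)+U(1/m)/\alpha$.

Both cases give the bound. For linear $U$, take $\alpha=1/\sqrt m$. ∎

## IV. New Mechanism for Many Types: Bundle Tolls

A natural plan is to let each path stand for one answer to a survey. This fails when users agree, because they all take one path and leave the others unexplored. We instead use tolls to keep all answers about equally popular, and we read the preferences from the tolls. The idea resembles the inversion of market shares in demand estimation [10], although here nothing is assumed about the distribution of tastes.

### A. Warm-up: Reading Preferences from Tolls

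Suppose that each user has weights $z\in\Delta_r$ over $r$ *zones*, with population mean $\bar z$. A *bundle* is a vector of $r$ non-negative integers with sum $r$. Let $G$ be the set of bundles, so that $q=|G|=\binom{2r-1}{r}$. Let $G^-$ be the set of such vectors with sum $r-1$. Given tolls $T:G\to\mathbb R$, define for $h\in G^-$ and $b\in[r]$

$$D_b(h)=T(h+e_b)-\min_{b'}T(h+e_{b'}),\qquad \hat z_b=\frac1q\sum_{h\in G^-}D_b(h).\tag{3}$$

**Lemma IV.1.** Suppose that every user holds a bundle maximizing $\langle g,z\rangle-T(g)$, and that each bundle $g$ is held by a mass $p_g\in[\frac1{2q},\frac3{2q}]$. Then for every zone $b$,

$$\hat z_b/2\le\bar z_b\le6\hat z_b+7/r.$$

*Proof.* A holder of $h+e_{b'}$ does not prefer $h+e_b$, so her weights satisfy

$$z_b-D_b(h)\le z_{b'}-D_{b'}(h).\tag{4}$$

Choosing $b$ with $D_b(h)=0$ gives $z_{b'}\ge D_{b'}(h)$. Hence $\bar z_{b'}\ge\sum_hp_{h+e_{b'}}D_{b'}(h)\ge\hat z_{b'}/2$, which is the lower bound.

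For the upper bound, let $N(g)$ be the number of positive coordinates of $g$. For a holder of $g$, sum (4) over those coordinates $b'$, with $h=g-e_{b'}$. This gives

$$N(g)\,z_b\le1+\sum_{b':\,g_{b'}>0}D_b(g-e_{b'}).$$

Each $h\in G^-$ arises from exactly $r$ pairs $(g,b')$. The holders of bundles with $N(g)\ge r/4$ therefore contribute to $\bar z_b$ at most

$$\frac4r\Big(1+\frac{3r}{2q}\sum_hD_b(h)\Big)=\frac4r+6\hat z_b.$$

Exactly $\binom rs\binom{r-1}{r-s}$ bundles have $N(g)=s$. For a uniform bundle, $N(g)$ is thus hypergeometric, with mean above $r/2$ and variance at most $r/8$. By Chebyshev's inequality, at most a fraction $2/r$ of the bundles have $N(g)<r/4$. Their holders have mass at most $3/r$, and each has $z_b\le1$. ∎

### B. General Case: Learning and Routing on the Same Paths

Let $r=\max\{1,\lfloor\log_8k\rfloor\}$, so that $rq\le k$. Partition the paths into non-empty classes $C_{b,g}$, indexed by $b\in[r]$ and $g\in G$, each of size at most $2k/(rq)$. Zone $b$ is $\bigcup_gC_{b,g}$, and $z_b(w)$ is the total weight that $w$ puts on it. Every zone offers every bundle, so the platform can move users between zones without affecting their bundle choices.

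**Mechanism 1 (Bundle Tolls).** At flow $x$, proceed as follows.

1. Let $p_g$ be the total flow on $\bigcup_bC_{b,g}$. Set $T(g)=2rq\,p_g$ and compute $\hat z$ from (3).
2. Let $y\in\Delta_r$ maximize $\sum_b\hat z_bU(y_b)-\frac16U(1/r)\|y\|_2^2$.
3. Give each path $j\in C_{b,g}$ the target flow $t_j=p_g\,(y_b+1/r)/(2|C_{b,g}|)$ and the score
$$\langle g,z(w)\rangle-T(g)-(x_j-t_j)^+.$$
4. Implement these scores by Lemma II.4, with $\delta=U(1/(8k))/(20k)$.

The objective in Step 2 is strictly concave, so $y$ is unique and continuous in $x$. Equilibria therefore exist. We may take $L=r$ and $L'=2rq+1$. Then $L+L'\le4k$, so

$$\delta(L+L')\le U(1/(8k))/5.\tag{5}$$

**Lemma IV.2.** Every equilibrium of Mechanism 1 satisfies the hypotheses of Lemma IV.1. Moreover, every path $j$ in zone $b$ has

$$x_j\ge\frac r{8k}\max\{y_b,1/r\}.\tag{6}$$

*Proof.* Paths with the same bundle $g$ have the same vector $\tilde a_j$ and the same toll $T(g)$. Their flows and their targets both sum to $p_g$. If one were above its target, another would be below its target, and the users of the first would move. Hence $x_j=t_j$ for all $j$.

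A holder of the most popular bundle does not prefer the least popular one. By Lemma II.4(1), $2rq(\max_gp_g-\min_gp_g)\le r$. The $p_g$ average $1/q$, so they all lie in $[\frac1{2q},\frac3{2q}]$.

Substituting this and $|C_{b,g}|\le2k/(rq)$ into $t_j$ gives (6). In particular $x_j\ge1/(8k)$, so the scores are exact by (5). Each user's bundle therefore maximizes $\langle g,z(w)\rangle-T(g)$. ∎

We say that $U$ has *non-increasing elasticity* if $U(\lambda t)/U(t)$ is non-decreasing in $t$ for every $\lambda\in(0,1)$. For smooth $U$, this means that $tU'(t)/U(t)$ is non-increasing. Examples are the powers $t^\beta$ with $0<\beta\le1$ and the coverage utilities $1-e^{-\beta t}$ used in [1], [2].

**Theorem IV.3.** For every $U$ and any number of types, Mechanism 1 satisfies IR, IC and BB. Its PoA is at least $\sigma/200$, where

$$\sigma=\min_{1/r\le t\le1}\frac{U(rt/k)}{U(t)}\ge\frac rk.$$

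If $U$ has non-increasing elasticity, then, with absolute constants,

$$PoA^*(k,\infty)=\Theta\!\left(\frac{U(1/k)}{U(1/\log_2k)}\right).\tag{7}$$

*Proof.* Fix an equilibrium, and put $M=\max\{U(1/r),\ \sum_b\bar z_bU(y_b)\}$.

By (1) and (6), each path $j$ in zone $b$ has $U(x_j)\ge\frac\sigma8U(\max\{y_b,1/r\})$. Hence $V(\bar w,x)\ge\sigma M/8$. Every user has $V(w,x)\ge U(1/(8k))$, so by (5) her payoff is at least $\frac45V(w,x)$. This proves IR and gives $SW\ge\sigma M/10$.

Let $y_b^*$ be the total flow in zone $b$ at the social optimum. We apply in turn the upper bound of Lemma IV.1 with (1), the choice of $y$, and the lower bound of Lemma IV.1:

$$\begin{aligned}SW^*\le\sum_b\bar z_bU(y_b^*)&\le6\sum_b\hat z_bU(y_b^*)+7U(1/r)\\&\le6\sum_b\hat z_bU(y_b)+8U(1/r)\le20M.\end{aligned}$$

Thus $SW\ge\sigma SW^*/200$. The bound $\sigma\ge r/k$ follows from (1).

Under non-increasing elasticity, $\sigma=U(1/k)/U(1/r)$. Both this $r$ and the $r$ of Theorem III.2 are $\Theta(\log k)$. By (1), a constant factor in the argument changes $U$ by at most a constant factor. This proves (7). ∎

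**Remark IV.4.** Formula (7) needs some assumption on $U$. For $U(t)=t+\min\{kt,1\}/\ln k$, its right side is of constant order. Yet Theorem III.4, with $m=k-1$ and $\alpha=(\ln k)^{-1/2}$, gives $PoA^*(k,\infty)=O((\ln k)^{-1/2})$.

**Remark IV.5.** If all users have strictly positive weights, the same guarantee holds without money. When $\min_\ell x_\ell\ge1/(8k)$, replace the payment on $P_j$ by withholding a further $\delta\pi_j$ PoIs of every path, which (5) permits. At other flows, halve the access of the users on one most crowded path and restrict nothing else. The equilibria and the payoff bound are unchanged. If zero weights are allowed, every blind mechanism without money has PoA zero. Indeed, users who value only $P_2$ and all travel on $P_1$ are in equilibrium.

## V. New Mechanisms for Few Types

### A. Warm-up: A Single Unknown Type

For one type, it suffices to give each user private access to the marginal PoIs of her own path.

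**Proposition V.1.** For every $U$, $PoA^*(k,1)=1$. The supremum is approached by mechanisms with continuous payoffs that satisfy IR, IC and BB.

*Proof.* Extend $U$ as a constant beyond $1$, and fix $0<\varepsilon<1/k$. The function $d(t)=(U(t+\varepsilon)-U(t))/\varepsilon$ is non-increasing and lies in $[0,L]$, where $L=U(\varepsilon)/\varepsilon$. Apply Lemma II.4 to the scores

$$w_j\,d(x_j)-(2L/\varepsilon)\min\{x_j,\varepsilon\}.$$

A path with $x_j<\varepsilon/2$ would attract every user of the most crowded path, because their tolls would differ by more than $L$. So every equilibrium has $\min_jx_j\ge\varepsilon/2$. For small $\delta$, the scores are then exact and IR holds.

The equilibrium conditions now say that $x$ maximizes over $\Delta_k$ the concave function

$$\Phi(x)=\sum_j\int_0^{x_j}\Big(w_j\,d(t)+\frac{2L}\varepsilon(\varepsilon-t)^+\Big)\,dt.$$

We have $U(x_j)-U(\varepsilon)\le\int_0^{x_j}d\le U(x_j)$. The second term of the integrand contributes at most $U(\varepsilon)$ for each $j$. Hence $V-U(\varepsilon)\le\Phi\le V+kU(\varepsilon)$, and

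$$SW\ge SW^*-(k+1)U(\varepsilon)-3\delta L.$$

Since $SW^*\ge U(1/k)$, the ratio tends to one, uniformly in $w$, as $\varepsilon$ and then $\delta$ are taken small. ∎

### B. Generalization: Flows That Certify the Population

**Theorem V.2.** If $k\ge32m^2$, then for every $U$ some blind mechanism for $m$ types satisfies IR, IC and BB and has PoA at least $1/(1500\sqrt m)$.

For each population $\mu$ we build a flow $x^\mu$ and terms under which $\mu$ is in equilibrium at $x^\mu$. The terms ensure that *any* population in equilibrium there has high welfare. Lemma V.3 chooses the routing, and Lemma V.4 chooses the terms.

Partition the paths into $n=2\lfloor k/16\rfloor\ge4m^2$ zones, each with between $8$ and $16$ paths. As before, $z(w)\in\Delta_n$ lists the zone weights. For non-negative $z,y\in\mathbb R^n$, write

$$|y|=\sum_by_b,\qquad V(z,y)=\sum_bz_bU(y_b),\qquad F(z)=\max_{|y|\le1}V(z,y).$$

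The function $F$ is monotone and sublinear, and every population satisfies $SW^*\le F(\bar z)$.

Fix $\mu$ with at most $m$ types, and merge types with equal zone weights. Call the resulting vectors $z^i$ and their masses $\eta_i$, and put $A=F(\bar z)>0$.

We will select a set $I_0$ of types, called the *pool*, of mass $\eta_0$. A *team* is either a single type outside $I_0$ or the whole pool. A vector $y$ is *staffed* if each zone is assigned to one team, and each team's mass is at least the sum of $y_b$ over its zones. Let $\zeta=\sum_{i\notin I_0}\eta_iz^i$.

**Lemma V.3.** There are a pool $I_0$, a vector $u\ge0$ and a staffed $y$ such that

$$V(\zeta,y)\ge\frac{A+\eta_0F(u)}{44\sqrt m}.\tag{8}$$

Either $I_0$ is empty, or it consists of exactly the types in the intersection of $\{z\le u\}$ with a closed halfspace.

*Proof.* Let $y^*$ attain $A$. Let $y^i$ maximize $V(z^i,\cdot)$ subject to $|y^i|\le1/(2m)$, and let $v_i$ be the maximum. Call type $i$ *keen* if $v_i\ge A/\sqrt m$. In the first two cases we take $I_0=\emptyset$ and $u=0$.

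**Case 1** (some $\eta_i\ge1/16$). That type staffs $y=y^*/16$, and $V(\zeta,y)\ge A/16$.

**Case 2** (keen types have mass at least $3/4$). The keen types with $\eta_i\ge1/(2m)$ have mass at least $1/4$. Let $y_b$ be the largest $y_b^i$ among them, and assign zone $b$ to a type attaining it. Then $y$ is staffed, and $V(\zeta,y)\ge A/(4\sqrt m)$.

**Case 3** (otherwise). Let $u$ be the coordinatewise maximum of the types that are not keen. We first bound $F(u)$.

Take any $y'$ with $|y'|\le1$. Give each zone $b$ to a non-keen type attaining $u_b$, and let $Y_i$ be the total of $y'$ on the zones given to $i$. Dividing that part of $y'$ by $1+2mY_i$ brings its total below $1/(2m)$. By (1), its original value to type $i$ is at most $(1+2mY_i)v_i$. Summing over the types gives

$$F(u)\le3m\cdot A/\sqrt m=3A\sqrt m.$$

The types with $z^i\le u$ have total mass above $1/4$, and each has mass below $1/16$. Order them by increasing $V(z^i,y^*)$, breaking ties by a small generic linear perturbation of this function. Let $I_0$ be the shortest initial segment of mass at least $1/16$. It has the required form, and $\eta_0<1/8$.

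The remaining types in this order have more mass than the pool, and their values are at least as large. So the pool contributes at most half of $A=V(\bar z,y^*)$. Let the pool staff $y=y^*/16$. Then $V(\zeta,y)\ge A/32$, while $A+\eta_0F(u)\le\frac{11}8A\sqrt m$. This proves (8). ∎

An *item* is an affine function of $z$, to be used as a score. An item in a list is *best* at $z$ if no other item in the list is larger there.

**Lemma V.4.** For every $\varepsilon>0$ there is a list of fewer than $4n$ items with the following properties. It contains one item for each team, denoted $f_i$ for $i\notin I_0$ and $f_0$ for a non-empty pool.

1. Each team's item is best at all of that team's types. Every item is best at some $z^i$.
2. Let $z\in\Delta_n$. If $f_i$ is best at $z$, then $\|z-z^i\|_\infty\le\varepsilon$. If $f_0$ is best at $z$, then $z\le u+\varepsilon\mathbf1$.

*Proof.* We first separate the teams. If the pool is non-empty, write its $n+1$ defining inequalities as $\psi_s(z)\le0$, with $\psi_b=z_b-u_b$ for $b\le n$. Subtract from each a positive constant smaller than $\varepsilon$. If this constant is small enough, $\max_s\psi_s$ is negative at the pooled types and positive at the others. If the pool is empty, use the single function $\psi=1$.

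Begin the list with the $\psi_s$, with $f_0=0$ if there is a pool, and with

$$f_i(z)=\psi_{s(i)}(z)+\kappa\big(\|z\|_2^2-\|z-z^i\|_2^2\big)\qquad(i\notin I_0).$$

Here $s(i)$ maximizes $\psi_s(z^i)$, and the bracket is affine in $z$. For every $\kappa>0$, $f_i$ is strictly best at $z^i$. For small $\kappa$, $f_0$ is strictly best at every pooled type. If $f_0$ is best at $z$, then all $\psi_s(z)\le0$, so $z\le u+\varepsilon\mathbf1$.

Next we confine each $f_i$. Let $E$ be the span of the differences of the types, so $\dim E\le m-1$. Put $\beta=\varepsilon/n$. For each $i\notin I_0$ and each vector $v$ in an orthonormal basis of $E$, add the two items

$$f_i(z)+\kappa'\big(\pm\langle v,z-z^i\rangle-\beta\big).$$

For small $\kappa'>0$, each type still strictly prefers its team's item. For each $v$ in an orthonormal basis of $E^\perp$, add the two items

$$K\big(\pm\langle v,z-z^1\rangle-\beta/2\big),$$

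where $K\beta/2$ exceeds the absolute value of every earlier item on $\Delta_n$. These last items equal $-K\beta/2$ at every type, so they are not best there.

If $f_i$ is best at $z\in\Delta_n$, then $|\langle v,z-z^i\rangle|\le\beta$ for all $n$ basis vectors $v$. This gives part 2.

Finally, raise each item that belongs to no team by the least constant that makes it best at some type. Team items remain best at their own types, and the regions where they are best can only shrink. The list has at most

$$(n+1)+1+m+2m(m-1)+2n\le3n+3m^2<4n$$

items. ∎

*Proof of Theorem V.2.* **The flow.** Split the zones into two sets of $n/2$. One set contributes at least half of $V(\zeta,y)$; call its zones *working*. The other set contains at least $4n$ paths, which we call *spare*.

Label every path of a working zone $b$ with the item of that zone's team, and spread a mass $y_b$ of the team evenly over these paths. Label the spare paths so that every item appears. Send each team's remaining members to one spare path with the team's item.

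Some paths are still empty. Move onto each of them a mass $\theta>0$ of a type at which its item is best, and call the resulting flow $x^\mu$. For all sufficiently small $\theta$, the total mass moved is at most $\varepsilon$, and $\theta$ is the smallest coordinate of $x^\mu$. Every user of $\mu$ holds a best item.

The set of populations has the cardinality of the continuum. For each integer $s\ge1$, fix an injection $\iota_s$ of this set into $(2^{-s-1},2^{-s})$. Take $\theta=\iota_s(\mu)$ with $s$ sufficiently large. Then distinct populations have distinct flows $x^\mu$.

**The mechanism.** At $x^\mu$, use the items as scores. On $\Delta_k$ they are linear in $w$, and adding a common constant makes their coefficients non-negative. All coordinates of $x^\mu$ are positive. Lemma II.4 with small $\delta$ therefore makes the scores exact and the payoffs positive, and $\mu$ is in equilibrium at $x^\mu$.

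At every other flow, restrict nothing, charge a toll on one most crowded path, and refund it equally. No population is in equilibrium at such a flow.

**Efficiency.** Let $\nu$ be any population in equilibrium at $x^\mu$. Apart from the moved mass, the paths labeled with a team's item carry exactly that team's mass. By Lemma V.4(2), the mean zone weights of $\nu$ satisfy

$$\zeta-2\varepsilon\mathbf1\le\bar z^{\,\nu}\le\zeta+\eta_0u+2\varepsilon\mathbf1.$$

Consequently,

$$SW^*(\nu)\le A+\eta_0F(u)+2\varepsilon nU(1),$$

$$V(\bar w^{\,\nu},x^\mu)\ge\sum_{b\text{ working}}(\zeta_b-2\varepsilon)^+\,U\big((y_b/16-\varepsilon)^+\big).$$

Neither right side depends on $\nu$. As $\varepsilon\to0$, the second tends to a limit of at least $V(\zeta,y)/32$. By (8), their limiting ratio is at least $1/(1408\sqrt m)$. Choosing $\varepsilon$ and $\delta$ small enough for each $\mu$ gives $SW\ge SW^*/(1500\sqrt m)$. ∎

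This mechanism stores its terms in a single real number, a device known from the theory of message spaces [11]. It is discontinuous and is not meant for deployment. Its role is to show that Theorem III.4 has the right order for linear $U$ when $k\ge32m^2$.

## VI. Concluding Remarks

With negligible costs, a platform that knows the average preference can reach the optimum. A platform that sees only the flow can guarantee, in the worst case over concave utilities, $\Theta(\log k/k)$ of it when $m\ge k^2$ and $\Theta(1/\sqrt m)$ when $k\ge32m^2$. Any gain of more than a factor of two over uniform routing requires withholding PoIs selectively. Our constants are large, so the gains in Theorems IV.3 and V.2 are asymptotic. We also make no claim that learning dynamics converge to the equilibria.

For intermediate $m$, our bounds leave the worst-case optimum between $\Omega(\log k/k)$ and $O(1/\sqrt{\min\{m,k\}})$. It is also open whether a continuous mechanism attains $\Omega(1/\sqrt m)$.

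Finally, the impossibility results rely on all users facing the same terms and reporting nothing, as in AIR and ASP. In a related voting model, one randomly chosen comparison per voter identifies the mean preference [12]. A platform that wants a constant guarantee for all $k$ and $m$ needs something of this kind, such as personalized terms, explicit reports or prior data.
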